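# Sharp Stiffness and Rank Limits of Energy-to-Peak Filtering for a Class of Lipschitz Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best energy-to-peak filtering gain is studied for index-one descriptor plants $E\dot x=(aE-I)x+\Phi(x,u)+Ew_1$ with a noisy measurement of the full state. Here $E$ is singular, positive semidefinite and of norm one, and the input-dependent nonlinearity has Lipschitz constant $\gamma<1$. Put $k=\sqrt{1-\gamma^2}$. Over the plants of rank $s$ whose nonzero time constants lie within a ratio $\kappa$, the worst-case gain of the best causal filter is of exact order $\kappa^{(1-k)/(2(1+k))}$, provided $s\ge1+\ln^2\kappa$. If only the rank is prescribed, it equals $k^{-s}$ times a scalar Kalman gain level. A static-gain filter attains both limits, whereas quadratic storage functions certify nothing better than order $\sqrt\kappa$. The proofs rest on a monotonicity formula. It also gives the optimal power of the condition number in the Lyapunov overshoot estimate for time-varying systems with given dissipation and growth constants.

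*Keywords*: Energy-to-Peak Filtering, Descriptor Systems, Lipschitz Systems, Multiple Time Scales, Overshoot, Lower Bounds

## I. Introduction

Descriptor models place slow, fast and instantaneous variables in one equation. Their natural storage function, $V=x^TE^TPx$, gives little weight to the fast variables and none to the algebraic ones. This does no harm in energy-to-energy estimates, which use the dissipation rate of $V$. An energy-to-peak estimate uses the value of $V$, and must control the variables that $V$ barely sees.

LMI designs of energy-to-peak filters for state-space models are given in [2], [3]. Abbaszadeh [1] carried this approach to uncertain Lipschitz descriptor systems and introduced a filter structure containing both static-gain and dynamic filters. That argument has two steps: a dissipation inequality for $V$, and the bound $e^Te\le V$ on the error. The LMI for the second step in [1, Theorem 1] requires $-E^TP_1$ to be negative definite, which is impossible for singular $E$. Recent work such as [4] treats wider classes of nonlinear descriptor systems, but under the energy-to-energy criterion. This leaves two questions. What peak bound really follows from the dissipation inequality? Could a more general filter do better?

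In this paper, we answer both questions in the worst case over a class of plants in normal form, specified in Section II. For Lipschitz constant $\gamma\in(0,1)$, let

$$k=\sqrt{1-\gamma^2},\qquad \beta=\frac{1-k}{1+k},\qquad \theta=\frac\beta2<\frac12. \tag{1}$$

Let $E$ have rank $s$, with nonzero eigenvalues in $[1/\kappa,1]$. We prove that a static-gain filter has gain at most $\sqrt p\,\min\{4\kappa^\theta/k,\ k^{-s}\}$, where $p$ solves a scalar Riccati equation. In the worst case, no causal filter improves the first term by more than a constant factor once $s\ge1+\ln^2\kappa$. None improves the second term at all when $\kappa$ is unrestricted. The lower bounds use the dependence of $\Phi$ on a time-varying input, and we show that they fail in general without it. The upper bound extends to error systems that satisfy a strict generalized Lyapunov inequality and a linear growth bound, and whose disturbance enters through the range of the descriptor matrix.

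The closest earlier results concern overshoot. The classical estimate is the square root of the condition number of a Lyapunov matrix [5]. Stability for arbitrary ratios of time constants is studied in [6]. For constant matrices, the Kreiss matrix theorem bounds the peak linearly in the dimension [7], and [8] compares the peak with the best quadratic estimate. For time-varying systems, polynomial Lyapunov functions give tighter numerical bounds [9]. The infinite-dimensional counterpart of an exponent below $1/2$ is the self-improving regularity of parabolic equations with measurable coefficients. It is obtained in [10] by interpolation, without an optimal exponent, and counterexamples are given in [11]. To our knowledge, the exponent $\theta$, its optimality, and the filtering limits above are new.

Three ideas are borrowed. Monotone quantities adapted to backward self-similar solutions are familiar from blow-up theory [12]. The reduction to normal form is Zarantonello's contractive averaging [13]. Testing an estimator on a zero measurement is standard in optimal recovery [14].

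Section II states the problem and proves the monotonicity formula. Section III derives the upper bounds, and Section IV the lower bounds. Section V evaluates them in an example.

## II. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $v_1,v_2,\dots$ for the standard basis vectors. Fix $\gamma\in(0,1)$, $a\in\mathbb R$ and $\nu>0$, and consider

$$(\Sigma_s):\qquad E\dot x=(aE-I)x+\Phi(x,u)+Ew_1,\qquad y=x+\nu w_2. \tag{2}$$

The disturbance is $w=(w_1,w_2)\in\mathcal L_2[0,\infty)$, and $u$ is a known input. The class $\mathcal C(s,\kappa)$ consists of the plants (2), of any dimension $n>s$, with the following properties.

- $E=E^T\ge0$ has rank $s$ and norm one, and its nonzero eigenvalues lie in $[1/\kappa,1]$.
- For every admissible input, $\Phi(x,u(t))$ is measurable in $t$, $\Phi(0,u)=0$, and $|\Phi(x,u)-\Phi(x',u)|\le\gamma|x-x'|$ for all $x,x'$.

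These are regular, observable plants of the type considered in [1], and they need not be stable. The algebraic part of (2) is a fixed-point equation for a contraction, so the solution exists and is determined by $Ex(0)$. Equations between signals are understood almost everywhere.

### A. Filter Structure

A *causal filter* is any map from $(u,y)$ to a measurable estimate $z_F$ of $x$ such that, for each $T$, the restriction of $z_F$ to $[0,T]$ depends only on the data on $[0,T]$. It may be nonlinear, infinite-dimensional, and designed with full knowledge of the plant.

For the upper bounds we need only the static-gain filter

$$(\Sigma_o):\qquad E\dot x_F=(aE-I)x_F+\Phi(x_F,u)+\ell E(y-x_F),\qquad z_F=x_F, \tag{3}$$

with $Ex_F(0)=0$ and

$$\lambda=1-\gamma-a,\qquad \omega=\sqrt{\lambda^2+\nu^{-2}},\qquad \ell=\omega-\lambda,\qquad p=\frac1{\omega+\lambda}. \tag{4}$$

The number $p$ is the Kalman error variance of the scalar system $\dot x=-\lambda x+w_1$, $y=x+\nu w_2$.

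### B. Disturbance Attenuation Level

Let $e=x-z_F$. The *gain* of a filter is the least $\mu$ such that

$$\|e\|_\infty:=\operatorname*{ess\,sup}_{t\ge0}|e(t)|\le\mu\|w\|_2$$

for all $w$ and all admissible $u$, when $Ex(0)=0$. We study

$$\mu^*(s,\kappa)=\sup_{\Sigma_s\in\mathcal C(s,\kappa)}\ \inf_{\text{causal filters}}\ \mu .$$

For a symmetric matrix $\bar E>0$, a *free motion* of $\bar E$ is an absolutely continuous solution of

$$\bar E\dot x=-x+d,\qquad |d(t)|\le\gamma|x(t)|. \tag{5}$$

Every free motion satisfies

$$\tfrac{d}{dt}\,x^T\bar Ex\le-2(1-\gamma)|x|^2. \tag{6}$$

The first lemma removes the algebraic variables. The second is the main tool.

**Lemma 1.** *Let $E=\operatorname{diag}(\bar E,0)$ with $\bar E>0$. Suppose $E\dot x=-x+d+Eg$ for some signal $g$, with $|d|\le\gamma|x|$. Partition $x=(\bar x,\hat x)$ and $d=(\bar d,\hat d)$ accordingly. Then $|\bar d|\le\gamma|\bar x|$ and $|x|\le|\bar x|/k$.*

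**Proof:** The algebraic equation is $\hat d=\hat x$, so $|\bar d|^2+k^2|\hat x|^2\le\gamma^2|\bar x|^2$. Both claims follow, because $1+\gamma^2/k^2=k^{-2}$. ∎

**Lemma 2.** *Let $x$ be a free motion of $\bar E$, and let $\sigma(t)>0$ satisfy $\dot\sigma=-(1+k)$. Then*

$$W(t)=\sigma^\beta\,x^T\bar E(\sigma I+\bar E)^{-1}x$$

*is nonincreasing. More precisely,*

$$\dot W=\frac{\sigma^{\beta-1}}{1+k}\Big(|d|^2-\gamma^2|x|^2-\big|d-(1+k)\sigma(\sigma I+\bar E)^{-1}x\big|^2\Big). \tag{7}$$

**Proof:** After an orthogonal diagonalization, it suffices to prove (7) for one coordinate $\tau\dot x=-x+d$. Put $\chi=\sigma/(\sigma+\tau)$. Then $W=\sigma^\beta(1-\chi)x^2$ and $\partial_\sigma\chi=\chi(1-\chi)/\sigma$. Using $(1+k)\beta=1-k$, we get

$$\begin{aligned}\sigma^{1-\beta}\dot W&=-(1+k)(1-\chi)(\beta-\chi)x^2+2\chi x(d-x)\\&=-(1-k)x^2-(1+k)\chi^2x^2+2\chi xd.\end{aligned}$$

Multiply by $1+k$ and complete the square. ∎

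## III. Overshoot Bounds and Filter Synthesis

Inequality (6) alone bounds the overshoot of a free motion by $\sqrt\kappa$. The following theorem improves this in two ways.

**Theorem 1.** *Let $\bar E$ be a symmetric $s\times s$ matrix with eigenvalues in $[1/\kappa,1]$. For every free motion and every $t\ge0$,*

$$|x(t)|\le\kappa^\theta|x(0)|, \tag{8}$$

$$|x(t)|\le M\,\mathrm e^{-(1-\gamma)t}|x(0)|,\qquad M:=\min\{4\kappa^\theta,\ k^{1-s}\}. \tag{9}$$

**Proof:** *Step 1: dependence on $\kappa$.* Let $c_\beta=\max_{\sigma>0}\sigma^\beta/(1+\sigma)\ge1/2$, attained at $\sigma_*$. Fix $T$, and apply Lemma 2 with $\sigma(t)=\sigma_*/\kappa+(1+k)(T-t)$. Since $\tau/(\sigma+\tau)$ increases with $\tau$,

$$c_\beta\kappa^{-\beta}|x(T)|^2\le W(T)\le W(0)\le c_\beta|x(0)|^2 .$$

This proves (8). If $T\ge1$, then $\sigma(T-1)\ge1$. As $W\le\sigma^{\beta-1}x^T\bar Ex$, inequality (6) gives

$$W(T)\le W(T-1)\le \mathrm e^{-2(1-\gamma)(T-1)}|x(0)|^2 .$$

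Hence $|x(T)|\le\sqrt2\,\mathrm e\,\kappa^\theta\mathrm e^{-(1-\gamma)T}|x(0)|$. For $T\le1$ the same bound follows from (8). Finally, $\sqrt2\,\mathrm e<4$.

*Step 2: dependence on $s$.* Take $\bar E=\operatorname{diag}(\tau_i)$ with $1\ge\tau_1\ge\dots\ge\tau_s$, and define

$$V_j=\sum_i\min\{1,\tau_i/\tau_j\}\,x_i^2 .$$

Then $V_j\le|x|^2$ and $V_s=|x|^2$. With $S=\operatorname{diag}(\min\{1,\tau_j/\tau_i\})$ we have $\tau_j\dot V_j=2x^TS(d-x)$.

Write $S=\tau_jI+(1-\tau_j)G$, where $G$ is diagonal with entries in $[0,1]$ and $G_{ii}=1$ for $i\ge j$. Since $x^TGx\ge|Gx|^2$,

$$\tfrac12\tau_j\dot V_j\le-\tau_j(1-\gamma)|x|^2-(1-\tau_j)\,|Gx|\,\big(|Gx|-\gamma|x|\big).$$

Thus $\dot V_j\le-2(1-\gamma)V_j$ whenever $|Gx|\ge\gamma|x|$. For $j=1$ this condition always holds. For $j\ge2$ it holds whenever $V_{j-1}\le k^2V_j$, because then

$$|Gx|^2\ge|x|^2-\sum_{i<j}x_i^2\ge|x|^2-V_{j-1}\ge\gamma^2|x|^2 .$$

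Let $U_j=\mathrm e^{2(1-\gamma)t}V_j$. We claim that $U_j\le k^{2-2j}|x(0)|^2$. This is true for $j=1$. If it is true for $j-1$, then $\dot U_j\le0$ wherever $U_j$ exceeds the claimed bound. Since $U_j(0)\le|x(0)|^2$, the bound is never exceeded. The case $j=s$ completes the proof. ∎

**Theorem 2.** *For every plant in $\mathcal C(s,\kappa)$, the error of the filter (3) decays exponentially when $w=0$, and its gain is at most $M\sqrt p/k$. Consequently,*

$$\mu^*(s,\kappa)\le\sqrt p\,\min\{4\kappa^\theta/k,\ k^{-s}\}. \tag{10}$$

**Proof:** Choose orthonormal coordinates with $E=\operatorname{diag}(\bar E,0)$. The error satisfies

$$E\dot e=-e+d+(a-\ell)Ee+Ef,\qquad |d|\le\gamma|e|,\qquad f=w_1-\ell\nu w_2. \tag{11}$$

By Lemma 1, $\bar d=\Delta(t)\bar e$ with $\|\Delta(t)\|\le\gamma$. Here $\Delta=\bar d\bar e^T/|\bar e|^2$, and $\Delta=0$ where $\bar e=0$. Therefore

$$\dot{\bar e}=\big[\bar E^{-1}(\Delta(t)-I)+(a-\ell)I\big]\bar e+\bar f .$$

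By (9) and $\lambda+\ell=\omega$, the transition matrix of this linear equation over an interval of length $t$ has norm at most $M\mathrm e^{-\omega t}$. Variation of constants, the Cauchy–Schwarz inequality and Lemma 1 give

$$|e(t)|\le\frac Mk\Big(\mathrm e^{-\omega t}|\bar e(0)|+\frac{\|f\|_2}{\sqrt{2\omega}}\Big).$$

It remains to note that $|f|^2\le(1+\ell^2\nu^2)|w|^2=2\omega p\,|w|^2$. ∎

The special form of (2) is not needed for an upper bound. Condition (12) below consists of a linear growth bound and the strict Lyapunov inequality that the first step of [1] is designed to enforce. The function $g$ may contain both the nonlinearities and the time-varying uncertainty.

**Corollary 1.** *Consider $\widetilde E\dot\xi=g(\xi,t)+\widetilde EB_0w$. Suppose that $\Pi:=P^T\widetilde E$ is nonzero, symmetric and positive semidefinite, and that for some $0<m<L$ and all $\xi,t$,*

$$\xi^TP^Tg(\xi,t)\le-m|\xi|^2,\qquad |P^Tg(\xi,t)|\le L|\xi|. \tag{12}$$

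*Let $s=\operatorname{rank}\Pi$, let $\kappa$ be the ratio of the extreme nonzero eigenvalues of $\Pi$, and put $\theta=\frac{L-m}{2(L+m)}$. Then every solution with $\widetilde E\xi(0)=0$ satisfies*

$$\|\xi\|_\infty\le\min\Big\{\frac{4L}m\kappa^\theta,\ \Big(\frac Lm\Big)^s\Big\}\sqrt{\frac{\|\Pi\|}m}\ \|B_0\|\,\|w\|_2 .$$

*If $\Pi>0$ and $w=0$, every solution satisfies $|\xi(t)|\le\kappa^\theta|\xi(0)|$.*

**Proof:** Put $k=m/L$, $\gamma=\sqrt{1-k^2}$ and $d=\xi+(m/L^2)P^Tg$. By (12), $|d|^2\le(1-2k^2+k^2)|\xi|^2=\gamma^2|\xi|^2$. With $E=\Pi/\|\Pi\|$ and $t_0=m\|\Pi\|/L^2$,

$$t_0E\dot\xi=-\xi+d+t_0EB_0w .$$

The last claim is now (8) in the time variable $t/t_0$. For the first, argue as in Theorem 2 with decay rate $(1-\gamma)/t_0$. This gives the gain $(M/k)\|B_0\|\sqrt{t_0/(2(1-\gamma))}$. Now use $2(1-\gamma)\ge k^2$. ∎

**Remark 1.** The range condition on the disturbance cannot be dropped when the whole descriptor vector is to be bounded. If $w$ enters an algebraic equation, a short pulse of unit energy produces an arbitrarily large peak.

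## IV. Lower Bounds for All Causal Filters

We first show that Theorem 1 is sharp. We then hide the extremal motions from the measurement. For $s\ge2$ and $\kappa>1$, put

$$\eta(s,\kappa)=\exp\Big(-\frac{2\ln^2\kappa}{k(s-1)}\Big).$$

**Theorem 3.**

*(a) Let $s\ge2$, $\kappa>1$ and $\bar E=\operatorname{diag}\big(\kappa^{-(j-1)/(s-1)}\big)_{j=1}^s$. There are a time $T\le1/k$ and a free motion with $|x(0)|=1$ and $|\bar E^{-1}x(0)|\le3$ such that*

$$|x(T)|\ge\tfrac1{31}\,\eta(s,\kappa)\,\kappa^\theta .$$

*(b) For every $s\ge1$ and $\varepsilon>0$, there are a diagonal $s\times s$ matrix $0<\bar E\le I$ with $\bar E_{11}=1$, a time $T\le\varepsilon$, and a free motion with $x(0)=v_1$ and $|x(T)|\ge(1-\varepsilon)k^{1-s}$.*

**Proof:** *(a) Step 1: a continuum of modes.* Assume in this step that $\kappa^\beta\ge2$. Define

$$X(\rho)=(1+(1+k)\rho)\,\mathrm e^{-k\rho},\qquad Y(\rho)=X(\rho)-X'(\rho)=(1+k)^2\rho\,\mathrm e^{-k\rho},$$

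$$Z(\rho)=(1+k)^2\rho^\beta(1+(1+k)\rho)\,\mathrm e^{-2k\rho}.$$

The profile $X$ is the one that makes the last square in (7) vanish. We have

$$\rho^{\beta-1}(Y^2-\gamma^2X^2)=-Z', \tag{13}$$

since both sides equal $\rho^{\beta-1}\mathrm e^{-2k\rho}\,[2k(1+k)^3\rho^2-2\gamma^2(1+k)\rho-\gamma^2]$.

Let $T=(1-1/\kappa)/k$, and write $r=1/k-t$ for $t\in[0,T]$. For $\tau\in[1/\kappa,1]$ set

$$x_\tau=X(r/\tau),\qquad d_\tau=Y(r/\tau),$$

so that $\tau\dot x_\tau=-x_\tau+d_\tau$. Add one mode with time constant $1$:

$$x_*=\frac{2}{k\gamma}\,\mathrm e^{kr},\qquad d_*=(1-k)x_*,\qquad \dot x_*=-x_*+d_*.$$

With the measure $d\pi=\tau^{-\beta-1}d\tau$ on $[1/\kappa,1]$, define

$$N_x^2=x_*^2+\int x_\tau^2\,d\pi,\qquad N_d^2=d_*^2+\int d_\tau^2\,d\pi .$$

The substitution $\rho=r/\tau$ and (13) give

$$\int(d_\tau^2-\gamma^2x_\tau^2)\,d\pi=r^{-\beta}\big(Z(r)-Z(\kappa r)\big)\le4(1+2r)\mathrm e^{-2kr}\le\frac4k .$$

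On the other hand, $\gamma^2x_*^2-d_*^2=2k(1-k)x_*^2\ge k\gamma^2x_*^2\ge4/k$. Hence

$$N_d\le\gamma N_x\quad\text{on }[0,T]. \tag{14}$$

At $t=0$ we have $\rho=1/(k\tau)\ge1/k$. Thus $X(\rho)\le3\rho\,\mathrm e^{-k\rho}$, and the density of $\pi$ in the variable $\rho$ is $k(k\rho)^{\beta-1}\le k$. Therefore

$$\int x_\tau^2\,d\pi\le9k\int_0^\infty\rho^2\mathrm e^{-2k\rho}d\rho=\frac9{4k^2},\qquad \int\frac{x_\tau^2}{\tau^2}\,d\pi\le9k^3\int_0^\infty\rho^4\mathrm e^{-2k\rho}d\rho=\frac{27}{4k^2}.$$

Since $x_*(0)^2=4\mathrm e^2/(k\gamma)^2$, it follows that

$$N_x(0)^2\le\frac{32}{k^2\gamma^2},\qquad x_*(0)^2+\int\frac{x_\tau(0)^2}{\tau^2}\,d\pi\le2N_x(0)^2. \tag{15}$$

At $t=T$ we have $\rho=1/(k\kappa\tau)\le1/k$, so $X(\rho)^2\ge\mathrm e^{-2}(1+\rho^2)$. Using $\kappa^\beta\ge2$ and $\beta\le\gamma^2$,

$$N_x(T)^2\ge\mathrm e^{-2}\Big(\frac{\kappa^\beta-1}\beta+\frac{\kappa^\beta-\kappa^{-2}}{(2+\beta)k^2}\Big)\ge\frac{\kappa^\beta}{4\mathrm e^2}\Big(\frac1{\gamma^2}+\frac1{k^2}\Big)=\frac{\kappa^\beta}{4\mathrm e^2k^2\gamma^2}.$$

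As $128\,\mathrm e^2<31^2$, we conclude that

$$N_x(T)\ge\tfrac1{31}\kappa^\theta N_x(0). \tag{16}$$

*Step 2: reduction to $s$ modes.* Put $h=\ln\kappa/(s-1)$, $\tau_j=\mathrm e^{-(j-1)h}$ and $\gamma'=\gamma-2h$. The required bound is $\frac1{31}\kappa^{\theta-2h/k}$.

Regard $\theta$ as a function of the Lipschitz constant. Its derivative at $\gamma$ is $\gamma/(k(1+k)^2)$, so its derivative on all of $[0,\gamma]$ is at most $1/k$. If $\gamma'\le0$, this gives $\theta-2h/k\le0$. If $\gamma'>0$, it gives $\theta(\gamma')\ge\theta-2h/k$. Hence, when $\gamma'\le0$ or $\kappa^{2\theta(\gamma')}<2$, the required bound is below one, and we take $T=0$ and $x(0)=v_1$.

Otherwise, carry out Step 1 with $\gamma'$ in place of $\gamma$. Its duration is at most $1/k$. Define

$$x_1=x_*,\qquad x_j=\Big(\int_{\tau_j}^{\tau_{j-1}}x_\tau^2\,d\pi\Big)^{1/2}\quad(2\le j\le s),\qquad d_j=\tau_j\dot x_j+x_j .$$

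These functions are smooth, $|x|=N_x$, and $d_1=d_*$. For $j\ge2$,

$$d_j=\frac1{x_j}\int_{\tau_j}^{\tau_{j-1}}x_\tau\Big[d_\tau+\Big(1-\frac{\tau_j}\tau\Big)(x_\tau-d_\tau)\Big]d\pi,\qquad 0\le1-\frac{\tau_j}\tau\le h .$$

Apply the Cauchy–Schwarz inequality on each interval, then the triangle inequality and (14). This gives

$$|d|\le N_d+h(N_x+N_d)\le(\gamma'+2h)|x|=\gamma|x| .$$

So $x$ is a free motion of $\bar E$. By (15) and $h<1/2$, we have $|\bar E^{-1}x(0)|\le\sqrt2\,\mathrm e^h|x(0)|\le3|x(0)|$. After normalization, (16) gives the claimed growth.

*(b)* For $s=1$ take $T=0$. Given a motion $x$ on $[0,T]$ in dimension $s$, append a coordinate $\zeta$ with a small time constant $\tau$, equal to zero on $[0,T]$. On $[T,T+\tau R]$ use $d=\gamma|(x,\zeta)|\,v_{s+1}$.

Fix $R$ and let $\tau\to0$. On the added interval, the old coordinates converge uniformly to $x(T)$. In the time variable $(t-T)/\tau$, the new coordinate converges to the solution of

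$$\zeta'=-\zeta+\gamma\sqrt{|x(T)|^2+\zeta^2},\qquad\zeta(0)=0 .$$

This solution increases to $\gamma|x(T)|/k$. Taking $R$ large and then $\tau$ small multiplies the norm by a factor arbitrarily close to $1/k$, in an arbitrarily short time. Induction on $s$ finishes the proof. ∎

**Remark 2.** Letting $s\to\infty$ shows that (8) is sharp within the factor $31$, for all $\gamma$ and $\kappa$ at once. The same holds for the overshoot bound of Corollary 1, even for linear time-varying systems. Indeed, $\varphi=x-d$ satisfies $2\varphi^Tx\ge|\varphi|^2+k^2|x|^2\ge2k|\varphi||x|$. After a change of time that makes $|\varphi|=|x|$, the motion solves $\bar E\dot x=-O(t)x$, where $O(t)$ is a plane rotation through an angle at most $\arccos k$. This system satisfies (12) with $P=I$, $m=k$ and $L=1$.

For the rest of this section, a *test plant* is a plant (2) with

$$n=s+1,\qquad E=\operatorname{diag}(\bar E,0),\qquad\Phi(x,u)=\gamma ux,$$

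whose admissible inputs are the measurable $n\times n$ matrix functions with $\|u(t)\|\le1$. It can also be read as a linear plant with norm-bounded uncertainty $\Delta A=\gamma F(t)$, as in [1], in which $F$ is revealed to the filter.

**Lemma 3.** *Suppose $\xi(0)=0$, $\xi(T)\ne0$, $f\in\mathcal L_2[0,T]$, and*

$$\bar E\dot\xi=(a\bar E-I)\xi+d+\bar Ef,\qquad|d|\le\gamma|\xi|\quad\text{on }[0,T]. \tag{17}$$

*Let $J=\int_0^T(|f|^2+\nu^{-2}|\xi|^2)\,dt$. Then every causal filter for the test plant has gain at least $|\xi(T)|/(k\sqrt J)$.*

**Proof:** Continue $\xi$ to $[0,T+\varepsilon]$ with $d=f=0$. Define

$$x=(\xi,0),\quad \tilde d=(d,0)\quad\text{on }[0,T],$$

$$x=(\xi,\gamma|\xi|/k),\quad \tilde d=(0,\gamma|\xi|/k)\quad\text{on }(T,T+\varepsilon].$$

In both cases $|\tilde d|\le\gamma|x|$, and on the second interval $|x|=|\xi|/k$. Set $u=\tilde dx^T/(\gamma|x|^2)$, with $u=0$ where $x=0$. Set $w_1=(f,0)$ and $w_2=-x/\nu$, and let $u$ and $w$ vanish after $T+\varepsilon$. Then $x$ solves (2) with $y=0$ on $[0,T+\varepsilon]$.

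The same input with $w=0$ gives $x=y=0$, so a filter of finite gain must answer the data $(u,0)$ with $z_F=0$. By causality, $e=x$ on $[0,T+\varepsilon]$ in our experiment. Hence $\|e\|_\infty\ge|\xi(T)|/k$, while $\|w\|_2^2\to J$ as $\varepsilon\to0$. ∎

**Theorem 4.**

*(a) There is $c=c(\gamma,a,\nu)>0$ such that, for all $s\ge2$ and $\kappa>1$,*

$$c\,\eta(s,\kappa)\,\kappa^\theta\le\mu^*(s,\kappa)\le\frac{4\sqrt p}k\,\kappa^\theta .$$

*In particular, $\mu^*(s,\kappa)$ is of exact order $\kappa^\theta$ for $s\ge1+\ln^2\kappa$, with constants depending only on $\gamma,a,\nu$.*

*(b) For every $s\ge1$,*

$$\sup_{\kappa\ge1}\mu^*(s,\kappa)=\sqrt p\,(1-\gamma^2)^{-s/2}.$$

**Proof:** Both upper bounds are contained in (10).

*(a)* Take $\bar E$, $x$ and $T$ from Theorem 3(a). On $[0,1]$ put $\xi(t)=t\,x(0)$ and $d=0$. Then (17) holds with $f=(1-at)x(0)+t\bar E^{-1}x(0)$, so $|f|\le4+|a|$. Continue with $\xi(1+t)=\mathrm e^{at}x(t)$ for $t\in[0,T]$, which satisfies (17) with $f=0$.

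By (6), $\int_0^T|x|^2dt\le1/(2(1-\gamma))$. Since $T\le1/k$,

$$J\le J_0:=(4+|a|)^2+\frac1{\nu^2}\Big(1+\frac{\mathrm e^{2|a|/k}}{2(1-\gamma)}\Big),\qquad|\xi(1+T)|\ge\mathrm e^{-|a|/k}|x(T)| .$$

Lemma 3 gives the claim with $c=\mathrm e^{-|a|/k}/(31k\sqrt{J_0})$. For $s\ge1+\ln^2\kappa$ we have $\eta\ge\mathrm e^{-2/k}$.

*(b)* Take $\bar E$, $x$ and $T\le\varepsilon$ from Theorem 3(b). On $[0,T_0]$ put

$$\xi(t)=\frac{\sinh\omega t}{\sinh\omega T_0}\,v_1,\qquad d=\gamma\xi,\qquad f=\dot\xi+\lambda\xi .$$

This satisfies (17), and its contribution to $J$ is

$$\lambda+\int_0^{T_0}\big(|\dot\xi|^2+\omega^2|\xi|^2\big)dt=\lambda+\omega\coth\omega T_0 .$$

Continue with $\xi(T_0+t)=\mathrm e^{at}x(t)$ and $f=0$. By (9), this adds at most $\varepsilon\nu^{-2}\mathrm e^{2|a|\varepsilon}k^{2-2s}$ to $J$. The final norm is at least $\mathrm e^{-|a|\varepsilon}(1-\varepsilon)k^{1-s}$. As $T_0\to\infty$ and $\varepsilon\to0$, we have $J\to\lambda+\omega=1/p$, and Lemma 3 gives the lower bound $k^{-s}\sqrt p$. ∎

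The next result shows that the gains (10) are out of reach of quadratic storage functions. It covers the general filter of [1], and the storage function need not be block diagonal. The peak inequality is required only along solutions, so using the algebraic constraints does not help either.

**Theorem 5.** *Consider a test plant with $s\ge2$, $\bar E$ diagonal, $\bar E_{11}=1$ and $\bar E_{ss}=1/\kappa$. Take a filter with state $x_F$ for which $x_F=0$, $z_F=0$ is a solution whenever $y=0$. Suppose a quadratic form $V(x_F,x)$ satisfies $\dot V\le|w|^2$ and $|e|^2\le\mu^2V$ along all smooth solutions, from all consistent initial states. Then*

$$\mu^2\ge\frac{\gamma^2(\kappa+a)}{4\,(\nu^{-2}+|1-a|/p)} .$$

**Proof:** Restrict to solutions with $x=(\xi,0)$, $w_2=-x/\nu$ and $x_F=0$. On them $V=\xi^TQ\xi$ with $Q\ge\mu^{-2}I$. Use a constant $w_1=(f,0)$ and a constant input acting only on the differential variables. Differentiating at $t=0$ gives

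$$2\xi^TQ\big(a\xi+\bar E^{-1}(d-\xi)+f\big)\le|f|^2+\nu^{-2}|\xi|^2$$

for all $\xi$, all $f$ and all $|d|\le\gamma|\xi|$. These conditions on $Q$ are convex and invariant under sign changes of the coordinates. Averaging over the sign changes, we may assume $Q=\operatorname{diag}(q_i)$ with $q_i\ge\mu^{-2}$.

The choice $\xi=v_1$, $d=\gamma v_1$, $f=q_1v_1$ gives $q_1^2-2\lambda q_1\le\nu^{-2}$, so $q_1\le1/p$. The choice $\xi=v_1+\frac\gamma2v_s$, $d=\gamma v_s$, $f=0$ then gives

$$\tfrac12\gamma^2(\kappa+a)\,q_s\le2\nu^{-2}+2|1-a|/p .$$

The claim follows from $q_s\ge\mu^{-2}$ if $\kappa+a>0$, and is trivial otherwise. ∎

**Remark 3.** The growth in $s$ and $\kappa$ is specific to the peak criterion. Multiplying (11) by $e^T$ and integrating gives $\min\{1-\gamma,\omega\}\,\|e\|_2\le\|f\|_2\le\sqrt{2\omega p}\,\|w\|_2$. So the energy-to-energy gain of (3) is bounded independently of $E$.

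**Remark 4.** The lower bounds need time variation. Suppose $a=0$ and $\Phi$ does not depend on $u$. The transition-matrix bound in the proof of Theorem 2, with $\ell$ replaced by $0$, shows that $x\in\mathcal L_2$. Extend all signals by zero to $t<0$. Then $x=\mathcal G\Phi(x)+\mathcal GEw_1$, where $\mathcal G=(I+E\frac d{dt})^{-1}$. The operators $\mathcal G$, $\mathcal GE$ and $\frac d{dt}\mathcal GE$ have $\mathcal L_2$ norm at most one. Applying the identity to $x$ and to its difference quotients bounds both $\|x\|_2$ and $\|\dot x\|_2$ by $\|w\|_2/(1-\gamma)$. Since $\|x\|_\infty^2\le\|x\|_2\|\dot x\|_2$, the estimate $z_F=0$ then has gain at most $1/(1-\gamma)$ for every $E$.

## V. Numerical Example

Take $\gamma=0.8$, $a=0.2$ and $\nu=1$. Then $k=0.6$, $\theta=1/8$ and $\omega=\ell=p=1$. The filter (3) has gain matrix $E$ and guarantees

$$\mu\le\min\Big\{\tfrac{20}3\,\kappa^{1/8},\ \big(\tfrac53\big)^s\Big\}.$$

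For $\kappa=10^8$ the guaranteed gain is below $67$ in every dimension. For the test plant with $E=\operatorname{diag}(1,10^{-8},0)$ it is at most $25/9$. By Theorem 5, no quadratic storage function certifies a gain below $2900$ for this plant, with any filter of the structure in [1].

In the other direction, Theorem 4(b) with $s=20$ gives a plant with $21$ variables for which every causal filter has energy-to-peak gain above $2.7\times10^4$. By Remark 3, the filter (3) has energy-to-energy gain below $7.1$ on the same plant.

## VI. Conclusion

For the descriptor plants (2) with input-dependent Lipschitz nonlinearities, the worst-case optimal energy-to-peak gain has been determined in two regimes. It is of exact order $\kappa^\theta$ when the rank is at least $1+\ln^2\kappa$, and it equals $\sqrt p\,(1-\gamma^2)^{-s/2}$ when only the rank is prescribed. A static-gain filter reaches both limits. Richer filter structures may help on individual plants, but they cannot improve the first order of growth or the second value. The available improvement lies in the certificate, since quadratic storage functions lose an unbounded factor already with three variables.
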